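# POLYNOMIALLY MANY ROUNDS SUFFICE TO LEARN TREE SEARCH OVER CONTINUOUS THOUGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer with one attention layer can run depth-first search over continuous thoughts that it writes into its own context. When the stored thoughts are not rounded, the known learning guarantees (Anonymous, 2027) carry one of two costs. On-policy imitation learning has a round bound exponential in the parameter count $D$. Teacher forcing needs a quantized proposer and loses a factor of the horizon $B$. We remove these costs without changing the architecture, the loss or the feedback. First, the same on-policy protocol stops after polynomially many rounds with high probability, for every bounded measurable proposer and every empirical risk minimization (ERM) rule. For stable proposers, which include the quantized one, $\widetilde O(BD)$ rounds suffice. Second, interaction is unnecessary: for every proposer, ERM on polynomially many teacher traces reproduces a new trace exactly with high probability. For stable proposers, $N$ traces give path failure $\widetilde O(D/N)$ in place of $\widetilde O(DB/N)$. Both bounds for stable proposers are optimal for worst-case ERM up to logarithms. Finally, if each fit may leave an arbitrarily small fixed error, $2^{\Omega(D)}$ rounds can be required.

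## 1 INTRODUCTION

A model that reasons in continuous thoughts reads its own real-valued predictions at later steps. In tree search, those predictions also go to a *front end*, a fixed proposer of the next candidates. A small prediction error can therefore change the tree being searched.

Anonymous (2027), cited below as [A], constructs a Transformer that executes this search exactly and studies whether ERM finds one. Its only learning guarantee for unquantized thoughts, Theorem 3, uses on-policy training with a round bound exponential in the number of parameters. Its teacher-forcing guarantees quantize the front end, and their best rate also requires rounding every stored thought. This leaves a question:

*Can search over unrounded continuous thoughts be learned from polynomially many instances, and what does error amplification cost in data?*

We answer it in the model of [A]. Write $D$ for the parameter count, $B$ for the horizon, and $N$ for the number of instances in a round or dataset. Let $q$ count the exponentials evaluated in one prediction; $q=O(B)$ for the executor's architecture. All entries below use raw feedback.

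| Training | Front end | [A] | This paper |
|---|---|---|---|
| On-policy | arbitrary | $e^{\widetilde O(D)}$ rounds, failure $\widetilde O(D/N)$ | $\widetilde O(BD^2q^2)$ rounds, failure $\widetilde O(1/N)$ |
| On-policy | stable | as above | $\widetilde\Theta(BD)$ rounds, failure $\widetilde O(1/N)$ |
| Teacher forcing | arbitrary | no guarantee | failure $\widetilde O(D^2q^2/N)$ |
| Teacher forcing | stable | $\widetilde O(DB/N)$, quantized only | failure $\widetilde\Theta(D/N)$ |

**Contributions.**

- **(C1) Polynomially many rounds** (Theorem 1). Under the hypotheses of [A, Theorem 3], we reduce the round bound from exponential to polynomial. The proof tracks the first step at which a model departs from the teacher.
- **(C2) Teacher forcing without quantization** (Theorem 2). A single dataset suffices for every front end. For stable front ends, amplification by a factor $\lambda^B$ costs only about $\log B+\log\log\lambda$ in the rate.
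- **(C3) Lower bounds** (Theorem 3). The orders $BD$ and $D/N$ cannot be improved for all ERM rules. Approximate fitting can require exponentially many rounds.

**Related work.** We take the interface, executor, protocols and final certification argument from [A]. Its on-policy protocol is a form of DAgger (Ross et al., 2011). The idea that each stage of training extends a correct prefix goes back to forward training (Ross & Bagnell, 2010). Here all steps share one model, which an arbitrary ERM may change completely between rounds. Foster et al. (2024) give horizon-free guarantees for log-loss cloning, and Cao & Xie (2026) treat continuous actions by quantizing them. Simchowitz et al. (2025) prove exponential compounding in continuous control; our results use a parametric structure that their problem does not assume. T. Yang et al. (2026) and Ma & Sojoudi (2026) analyze training dynamics for search on discrete graphs.

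For discrete chains of thought, consistency with whole traces gives sample complexity with little or no dependence on length (Joshi et al., 2025; Hanneke et al., 2026; Li, 2026). C. Yang et al. (2026) obtain tight rates for hard attention by extending the parameter-space partition of Bartlett et al. (1998). For softmax attention, Dooley et al. (2026) prove a VC bound quartic in the context length, using Karpinski & Macintyre (1997). Theorem 2(a) is a short combination of whole-trace consistency with a bound of this kind. Our nearly linear bounds instead apply the partition argument to a rational approximation of softmax. The approximant is due to Cody et al. (1969), and analyzing networks through rational approximation is also an old idea (Siu et al., 1994).

## 2 SETTING

### 2.1 Search representation

**Instances and tokens.** The tree has depth $H$ and fixed branching factor $C$. Nodes have embeddings in $\{\pm1/\sqrt d\}^d$ with fixed incoherence $\varepsilon_{\rm emb}<1/2$. Thoughts lie in the ball of radius $Z\ge1$ in $\mathbb R^d$. An instance $X\sim P$ specifies a root thought and a front end. Given a thought and a node, the front end returns for each of $C$ slots a thought $z_b$, a child embedding and a reward $\mathsf r_b$. Slots may be invalid.

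**Assumption 1** (Bounded interface, as in [A])**.** The front end is jointly Borel in the instance and its inputs. Its thoughts have norm at most $Z$, its rewards are uniformly bounded, and its valid children are distinct nodes. It need not be continuous.

A token holds two thought blocks, discrete blocks, a reward and scratch coordinates. The discrete blocks include a return flag and a constant $\iota=1$. Each token's one-hot position $\pi$ is supplied rather than predicted.

The *search rule* selects the best valid uncompleted candidate. If there is none, it returns to the parent or terminates at the root. The *gap* of a selection is the difference between the two best eligible rewards, or $+\infty$ for a single candidate. Search stops at a goal, at termination, or after $B_{\rm sel}\ge1$ selections. It uses at most $B=2B_{\rm sel}+1$ predictions and $T=(C+2)(B_{\rm sel}+1)$ columns.

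Fix a threshold $t\in[0,1]$. The *teacher trace* follows the rule until search stops or a selection with gap below $t$ is due. Its queried prefixes and targets are $(E_k,y_k)$ for $0\le k<L(X)\le B$, and $E_{L(X)}$ is its final context. With $t=0$ these are the teacher-forcing traces of [A].

**Interface facts.** For $t>0$, [A, Definition E.7] monitors a rollout, calls certain prefixes *admitted*, and gives each a label $o_{\rm cp}(E)$. A monitored rollout ends at its first non-admitted prefix. Put
$$\rho''=\min\{1/4,\ 3(1-\varepsilon_{\rm emb})/[14(C+1)]\},$$
and write $F(E)$ for the last-column prediction of a model $F$. We use the following facts from [A].

- **(I1) Raw feedback** (Definition E.1, Lemma C.4). A prediction is stored after its thoughts are projected onto the radius-$Z$ ball. Actions, front-end addresses and stopping use the decoded discrete blocks. An error below $1/2$ does not change decoding. A selection that does not stop the search appends $C$ records. Each consists of a subvector of the stored token, a proposal computed from the stored thought, and fields determined by positions and validity.
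- **(I2) Admission** (Definitions E.2, E.7). The non-thought blocks of the rule's output depend only on the decoded discrete blocks and the chosen slot. Consider the initial prefix, or a prefix obtained from an admitted one by a prediction whose non-thought blocks are at distance below $\rho''$ from the rule's. It is admitted exactly when search has not stopped and no selection with gap below $t$ is due. A wrongly decoded prediction ends the monitored rollout.
- **(I3) Executor** (Theorem E.8, Corollary F.4). There is a one-attention-layer Transformer $F^{\rm C}$ with $C+2$ heads, width $p=\Theta(d+T)$, $O(p)$ nonzero coefficients and norms polynomial in $p/t$. It satisfies $F^{\rm C}(E)=o_{\rm cp}(E)$ on all admitted prefixes, and $F^{\rm C}(E_k)=y_k$. At a selection it outputs the chosen candidate's thought, $\iota=1$ and return flag $0$.
- **(I4) Correctness** (Lemma E.10). Suppose $\|F(E)-o_{\rm cp}(E)\|_2<\rho''$ on every admitted prefix of a rollout. Then, until search stops or a gap below $t$ is due, the rollout remains admitted and its decoded decisions obey the rule on its own history.

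We call a violation of the conclusion of (I4) an *execution failure*. This is the event bounded in [A, Theorem 3]. *Path failure* means that the decoded actions differ from those of the teacher trace.

**Stable front ends.** Our sharper bounds use a local condition.

**Definition 1** (Stability)**.** Let $\kappa\ge0$ and $0<\varrho<1/2$. An instance is *$(\kappa,\varrho)$-stable* if the following holds at each front-end call on its teacher trace. Replace the input thought $z$ by any thought $z'$ with $\|z'-z\|_2\le\varrho$. Then:

1. the child embeddings and their validity are unchanged;
2. each pair $(z_b,\mathsf r_b)$ moves by at most $\kappa\|z'-z\|_2$;
3. each comparison $\mathsf r_b-\mathsf r_{b'}\ge t$ between valid slots keeps its truth value.

We fix a measurable set of stable instances and let $\omega$ be the probability of its complement.

No contraction is required. The quantized front end of [A] is constant at distances below $\rho$ from each teacher thought, where $\rho\in(1/2,1)$ is its quantization radius. It is therefore $(0,\rho/2)$-stable with $\omega=0$. A $\kappa$-Lipschitz proposer on a fixed tree is stable unless some reward difference on the trace lies within $2\kappa\varrho$ of $t$. Our failure rates and round bounds depend only doubly logarithmically on $\kappa$ and $1/\varrho$.

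### 2.2 Transformer class and training

**Architecture.** As in [A], columnwise ReLU networks (FFNs) alternate with causal attention layers
$$x_i\longmapsto x_i+\sum_{h=1}^J V_h\sum_{j\le i}\operatorname{softmax}_j\big((x_l^\top B_hx_i)_{l\le i}\big)\,x_j .$$
Attention and FFN depths are fixed. The class is $\mathcal F=\{F_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^D$ compact. Here $D$ counts all coefficients allowed to be nonzero, and is taken to be at least $J$ and every width. Set $q=JT$ for one attention layer and $q=L_{\rm att}JT^2$ for $L_{\rm att}>1$ layers.

Let $\|\cdot\|_{2,\infty}$ denote the largest column norm. Let $L_{\rm in}$ be a common input Lipschitz constant of the class in this norm, on teacher prefixes and on prefixes produced by predictions within $\varrho$ of the teacher's. It can be taken polynomial in $J$ and the norm bounds [A, Appendix F.1]. Let $\Lambda\ge2$ bound $L_{\rm in}$, all operator and bias norms, and all teacher column norms. Put
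$$\ell:=\log\big(\Lambda(\kappa+2)/\varrho\big).$$
Constants may depend on the depths and the fixed interface constants.

**Training.** In round $r$, the *on-policy protocol* runs the current model $F_{\theta_r}$ on $N$ fresh instances. It collects $(E,o_{\rm cp}(E))$ at every admitted prefix. The round *passes* if all prediction errors are below $\rho''$, and the current model is then returned. Otherwise $\theta_{r+1}$ minimizes squared loss on all pairs collected so far.

*Teacher forcing* minimizes squared loss on the pairs $(E_k,y_k)$ of $N$ independent traces. Both protocols use real arithmetic, as in [A].

## 3 POLYNOMIALLY MANY ROUNDS SUFFICE

We first bound the duration of the on-policy protocol.

**Setting 1** (On-policy learning)**.** Assumption 1 holds, $t>0$, and $F^{\rm C}\in\mathcal F$. Fix $N\ge1$, $\delta\in(0,1)$, any initial model and any measurable ERM rule.

**Theorem 1** (On-policy learning in polynomially many rounds)**.** *Under Setting 1, with probability at least $1-\delta$, the protocol stops within $K$ rounds and returns a model whose execution-failure probability is at most $\log(5K/\delta)/N$. One may take:*

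*(a) For every front end,*
$$K=O\big(BD^2q^2\log(NDT/\delta)\big).$$

*(b) If $\omega\le1/(4N)$,*
$$K=O\big(BD\log(NDT\ell/\delta)\big).$$

For the sparse executor template of [A], with $B_{\rm sel}=5H$, we have $B,D,q=O(H)$. The round bound falls from $e^{\widetilde O(H)}$ to $\widetilde O(H^5)$ in general, and to $\widetilde O(H^2)$ under stability.

The reason is that a rollout coincides with the teacher's up to its first inexact prediction. The input to that prediction is collected, so on this instance every later model can first err only at a later step. There are just $B$ steps. Lemma C.1 turns this progress on sampled instances into progress on the population. We next show that the teacher's traces alone are enough.

## 4 LEARNING FROM FIXED TRACES

**Setting 2** (Teacher forcing)**.** Assumption 1 holds, $t\in[0,1]$, and feedback is raw. Train on $N$ independent teacher traces. Put $S_k(\lambda)=\sum_{j<k}\lambda^j$ and
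$$\eta_*:=\frac{\varrho}{4S_B((\kappa+1)L_{\rm in})}.$$

**Theorem 2** (Teacher forcing without quantization)**.** *Under Setting 2, each of the following holds with probability at least $1-\delta$.*

*(a) For every front end, every $F\in\mathcal F$ with zero training loss reproduces the teacher trace of a fresh instance exactly, thoughts included, except with probability*
$$O\left(\frac{D^2q^2\log(NT)+\log(1/\delta)}N\right).$$

*(b) Every $F\in\mathcal F$ whose training errors are all at most $\eta_*$ follows the teacher's decoded path, with each prediction within $\varrho$ of the teacher's, except with probability*
$$\omega+O\left(\frac{D\log(NDT\ell)+\log(1/\delta)}N\right).$$

*If $t>0$ and $F^{\rm C}\in\mathcal F$, both statements apply to every ERM.*

For the quantized front end and $t=0$, we have $\eta_*=\rho/[8S_B(L_{\rm in})]$. Part (b) then has the same tolerance and conclusion as [A, Theorem 4(a)], with the horizon moved inside the logarithm.

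Let $\mathcal E_H$ denote the noisy complete-tree environment of [A, Definition B.1], with its quantized front end and $B_{\rm sel}=5H$.

**Corollary 1** (Goal reaching under raw feedback)**.** *On $\mathcal E_H$, train on full traces ($t=0$). Let $\mathcal F$ contain the executor at threshold $t_N=\delta/[C(C-1)NB_{\rm sel}]$, with norms polynomial in $NH/\delta$. With probability at least $1-\delta$, every ERM reaches the goal within $5H$ selections with probability at least $1-H^{-3}-\widetilde O(D/N)$.*

The last term is $\widetilde O(H/N)$ for the sparse template and $\widetilde O(H^2/N)$ for its dense companion. In [A, Theorem 5], these rates require rounding stored thoughts to a finite set. Rounding still has the advantage of a constant error tolerance.

## 5 LIMITS OF ERM

We now show that the bounds for stable front ends are tight, and that the accuracy of the fit matters.

**Theorem 3** (Lower bounds)**.** *Let $H\ge2$ and $B_{\rm sel}=5H$, and let $p$ be the executor's width.*

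*(a) Exact ERM. On $\mathcal E_H$, fix $N\ge1$, $m\ge p$ and $t=1/(4CNH^2m)$. There is a one-attention-layer class containing $F^{\rm C}$, with $D=\Theta(m)$ and norms polynomial in $Nm$, such that:*

- *for some ERM rule and initial model, the on-policy protocol takes $\Omega(BD/\log D)$ rounds with probability at least $1/2$;*
- *with probability at least $1/2$, some teacher-forced ERM has path-failure probability $\Omega(\min\{1,D/N\})$.*

*(b) Approximate fitting. Fix $t>0$. There is a one-attention-layer class containing $F^{\rm C}$, with $D=O(d+T)$, such that for every $\xi\in(0,1]$ some deterministic instance has the following properties. A rule whose training errors never exceed $\xi$ fails each of the first $2^d$ on-policy rounds. Moreover, a model with all teacher-forced errors at most $\xi$ leaves the teacher's path.*

For the dimension $d=\Theta(H)$ used in [A], part (b) gives $2^{\Omega(D)}$ rounds. The packing proof of [A, Theorem 3] remains valid for fits with errors below $\rho''/3$. No argument with that tolerance could therefore give Theorem 1(a).

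## 6 CONCLUSION AND LIMITATIONS

**Conclusion.** ERM learns search over unrounded continuous thoughts from polynomially many instances, either on-policy or from fixed traces. For stable front ends, its worst-case round count is $\widetilde\Theta(BD)$ and its worst-case teacher-forced failure is $\widetilde\Theta(D/N)$.

**Limitations.** For arbitrary front ends, we do not know whether $D^2q^2$ can be replaced by $\widetilde O(D)$. The tolerance $\eta_*$ can be exponentially small in $B$, as in [A]. Our lower bounds concern the worst ERM rather than all learners. We retain the reward-gap scope and the ERM oracle of [A], and prove nothing about gradient descent.

## GUIDE TO THE APPENDICES

Appendix A counts the error patterns of a Transformer class. Appendix B compares a rollout with the teacher trace. Appendix C proves Theorem 1, Appendix D proves Theorem 2 and Corollary 1, and Appendix E proves Theorem 3. Throughout, $\sigma$ is the ReLU and
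$$e_k(\theta,X):=\|F_\theta(E_k)-y_k\|_2 .$$

## A COUNTING ERROR PATTERNS

We use three published results.

**(T1)** (Karpinski & Macintyre, 1997, in the form of Anthony & Bartlett, 1999, Theorem 8.14.) Suppose a binary classifier with $D$ real parameters is computed in at most $s$ steps. Each step is an arithmetic operation, an exponential, a jump on a real equality or inequality, or an output. If at most $q$ steps are exponentials, the VC dimension is at most
$$(D(q+1))^2+11D(q+1)\big(s+\log_2(9D(q+1))\big).$$

**(T2)** (Warren, 1968; Goldberg & Jerrum, 1995.) Any $m\ge1$ polynomials of degree at most $\Delta\ge1$ in $D$ variables realize at most $(8e\Delta m)^D$ sign vectors in $\{-,0,+\}^m$.

**(T3)** (Blumer et al., 1989.) Let a jointly Borel family of sets, indexed by $\Theta$, have growth function $\Pi$. With probability at least $1-\delta$, every member containing none of $N$ i.i.d. points has probability $O((\log\Pi(2N)+\log(2/\delta))/N)$.

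### A.1 Exact agreement

**Lemma A.1.** *There is $V=O(D^2q^2)$ such that, for any $n$ prefix–target pairs $(E^i,y^i)$, the vector $(\mathbf 1\{F_\theta(E^i)\ne y^i\})_{i\le n}$ takes at most $(2n)^V$ values as $\theta$ varies.*

*Proof.* Pad a prefix to $T$ columns, and treat its length and target as further inputs. At most $T$ comparisons identify the length. The affine maps and ReLUs cost $O(TD)$ steps. Attention uses at most $q$ exponentials, since with one layer only the last query is needed. Its other operations cost $O(TD+qD)$ steps. Testing equality with the target costs $O(D)$.

Since $T\le q$, (T1) applies with $s=O(Dq)$ and gives VC dimension at most $V=O(D^2q^2)$. Sauer's lemma gives at most $(n+1)^V$ patterns. ∎

### A.2 Agreement to very high accuracy

**Lemma A.2** (Rational surrogate)**.** *For $\alpha\in(0,1)$ there are an integer $\nu=O(\log(DT\Lambda/\alpha))$ and maps $\widetilde F_\theta$ with the following properties.*

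*(i) $\|\widetilde F_\theta(E)-F_\theta(E)\|_2\le\alpha$ for every $\theta\in\Theta$ and every teacher prefix $E$.*

*(ii) For any $n$ triples $(E^i,y^i,\eta^i)$ with $\eta^i\ge0$, the vector $(\mathbf 1\{\|\widetilde F_\theta(E^i)-y^i\|_2>\eta^i\})_{i\le n}$ takes at most $(nDT\nu)^{O(D)}$ values.*

*Proof. Construction.* Let $P_\nu(u)=\sum_{j\le\nu}u^j/j!$. For $i>\nu$, the coefficient of $u^i/i!$ in $e^uP_\nu(u)$ is $\sum_{j\le\nu}\binom ij\ge2^\nu$. Hence $e^uP_\nu(u)\ge2^\nu(e^u-P_\nu(u))$ for $u\ge0$. This gives the estimate of Cody et al. (1969):
$$0\le 1/P_\nu(u)-e^{-u}\le2^{-\nu}.$$

For a score vector $s$, put $u_j=\max_ls_l-s_j$. Softmax normalizes the numbers $e^{-u_j}$. Define $\widetilde F_\theta$ by normalizing $1/P_\nu(u_j)$ instead. Both normalizing sums are at least one, so the two probability vectors differ by at most $2T2^{-\nu}$ in $\ell_1$.

*Accuracy.* Both networks average with probability vectors. All their intermediate columns therefore have norm at most $M_0=(D\Lambda)^{O(1)}$. On a common such input, the two attention layers differ by at most $2J\Lambda M_0T2^{-\nu}$.

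Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So a true attention layer is $[1+J\Lambda(1+2\Lambda M_0^2)]$-Lipschitz on these inputs. Affine layers are $\Lambda$-Lipschitz and ReLUs are $1$-Lipschitz. Induction over the fixed number of layers bounds the output difference by $(D\Lambda)^{O(1)}T2^{-\nu}$. A suitable $\nu$ of the stated order proves (i).

*Counting.* We refine a partition of $\mathbb R^D$ one layer at a time, keeping the following invariant. On each cell and for each $E^i$, all current activations are ratios of polynomials in $\theta$. They share a denominator $Q$ that is positive on the cell, and all degrees are at most $\Delta$. Initially $\Delta=1$ suffices.

An affine layer increases $\Delta$ by one. At a ReLU layer, refine by the signs of at most $nTD$ numerators. The degree does not increase.

At an attention layer, the scores have denominator $Q^2$ and numerators of degree at most $2\Delta+1$. Refine by the signs of the at most $nJT^3$ score differences. This fixes a maximizing index in each softmax. On a new cell, $P_\nu(u_j)=A_j/Q^{2\nu}$ for a positive polynomial $A_j$ of degree at most $\nu(2\Delta+1)$. The surrogate weights are
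$$\frac{\prod_{l\ne j}A_l}{\sum_{j'}\prod_{l\ne j'}A_l}.$$
Multiply $Q$ by the at most $JT$ denominators of this form. This restores the invariant with degree at most $\Delta+1+JT^2\nu(2\Delta+1)$.

Finally, if the output is $G/Q$, refine by the signs of the $n$ polynomials $\|G-Qy^i\|_2^2-(\eta^iQ)^2$. The vector in (ii) is now constant on each cell. There are $O(1)$ refinements, each using at most $nDT^3$ polynomials of degree $(DT\nu)^{O(1)}$ per cell. Applying (T2) at each refinement proves (ii). ∎

The surrogate appears only in the analysis. Training and execution use the true softmax.

## B FOLLOWING THE TEACHER TRACE

Write $\widehat E_k$ for a rollout's context after $k$ predictions.

**Lemma B.1.** *Let $X$ be stable and $k\le L(X)$. Suppose the first $k$ predictions are within $a\le\varrho$ of $y_0,\dots,y_{k-1}$. Then their decoded actions and stopping decisions are the teacher's, and*
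$$\|\widehat E_k-E_k\|_{2,\infty}\le(\kappa+1)a.$$
*If also $t>0$ and $a<\rho''$, then $\widehat E_k$ is admitted if and only if $k<L(X)$.*

*Proof.* We induct on $k$, starting from $\widehat E_0=E_0$. Since $a<1/2$, the next prediction decodes as the teacher's does. Projection onto a ball containing the teacher's thoughts cannot increase the error, so the stored token has error at most $a$.

If records are appended, the front end is called at the teacher's node, with a thought within $a$ of the teacher's. By (I1) and stability, a record has error at most $a$ in its copied fields, at most $\kappa a$ in its proposal, and zero elsewhere. This proves the norm bound.

The two contexts have the same decoded discrete blocks, and hence the same eligible slots. A slot $b$ wins with gap at least $t$ exactly when $\mathsf r_b-\mathsf r_{b'}\ge t$ for every other eligible $b'$. Stability preserves these comparisons. So the gap tests agree, and when they succeed the rule prescribes the same non-thought blocks. Fact (I2) gives the admission claim. ∎

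## C ON-POLICY LEARNING

### C.1 A progress lemma

**Lemma C.1.** *Let the measurable functions $h_\theta$ map instances to $\{0,\dots,B-1,\infty\}$. Suppose they have at most $(Mn)^V$ restrictions to any $n$ instances, where $M\ge2$ and $V\ge1$. Batches of $N$ i.i.d. instances arrive in rounds, and $h_r=h_{\theta_r}$ is determined by the batches before round $r$. Assume that, for every possible sequence of batches,*
$$s<r,\quad X\text{ in batch }s\quad\Longrightarrow\quad h_r(X)=\infty\ \text{ or }\ h_r(X)>h_s(X).\tag{1}$$
*For an integer $m\ge4B$, put $n=\lceil(2mN)^2/\delta\rceil$ and $\Gamma=V\log(Mn)+\log(1/\delta)$. With probability at least $1-3\delta$, at most $65B\Gamma$ rounds $r\in(m,2m]$ contain an instance with $h_r(X)<\infty$.*

*Proof. Reduction to a finite class.* Draw a pool of $n$ i.i.d. instances, and fill the $2m$ batches by uniform sampling with replacement from the pool. The sampled indices are distinct with probability at least $1-\delta$. Given that event, the sampled instances are i.i.d. from $P$.

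It therefore suffices to prove the claim with probability $1-2\delta$ under the empirical law $\mu$ of any fixed pool. On the pool, the functions form a class $\mathcal H$ of size at most $(Mn)^V$.

*Elimination.* Define
$$A(h,g)=\{X:\ h(X)<\infty,\ h(X)\le g(X)\}.$$
For fixed $h\in\mathcal H$, consider the process
$$\prod_{s\le r}\mathbf 1\{\text{batch }s\text{ misses }A(h,h_s)\}\,e^{N\mu(A(h,h_s))}.$$
It is a nonnegative supermartingale starting at one, because $(1-a)^Ne^{Na}\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these processes ever exceeds $e^\Gamma$. By (1), batch $s$ misses $A(h_r,h_s)$ for all $s<r$. On this event,
$$\sum_{s<r}\mu(A(h_r,h_s))\le\Gamma/N\qquad\text{for every }r\le2m.\tag{2}$$

*Counting pairs of rounds.* For a fixed instance $X$, let
$$f(X)=\#\{r\in(m,2m]:h_r(X)<\infty\},\qquad c(X)=\#\{(s,r):s<r\le2m,\ X\in A(h_r,h_s)\}.$$
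We claim that
$$c(X)\ge\frac{m}{16B}f(X).\tag{3}$$

Suppose first that at least $m/2$ of the values $h_1(X),\dots,h_m(X)$ are infinite. Each such round pairs with every round counted by $f$, so $c(X)\ge mf(X)/2$.

Otherwise, $a>m/2\ge2B$ of these values are finite. They lie in a set of size $B$, and each pair of equal finite values is counted by $c$. By Cauchy–Schwarz,
$$c(X)\ge\frac12\Big(\frac{a^2}B-a\Big)\ge\frac{a^2}{4B}\ge\frac{m^2}{16B}.$$
Since $f(X)\le m$, this proves (3).

Put $p_r=\mu(h_r<\infty)$. Summing (2) over $r$ gives $\int c\,d\mu\le2m\Gamma/N$. With (3), this yields
$$N\sum_{m<r\le2m}p_r\le32B\Gamma.$$

*Observed rounds.* Let $Y_r$ indicate that batch $r$ contains an instance with $h_r<\infty$. Then
$$\mathbb E[e^{Y_r}\mid\text{past}]\le1+(e-1)Np_r\le e^{2Np_r}.$$
Apply Markov's inequality to $\exp\sum_{m<r\le2m}(Y_r-2Np_r)$. With probability at least $1-\delta$, we have $\sum Y_r\le2N\sum p_r+\log(1/\delta)$. When (2) also holds, this is at most $65B\Gamma$. ∎

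### C.2 The first departure from the teacher

We need functions $h_\theta$ with two properties.

- **(P1)** If $h_\theta(X)=\infty$, the rollout of $F_\theta$ on $X$ passes all its tests.
- **(P2)** If $F_{\theta'}$ exactly fits every pair collected by $F_\theta$ on $X$, then $h_{\theta'}(X)=\infty$ or $h_{\theta'}(X)>h_\theta(X)$.

Below, $\min\varnothing=\infty$.

**Lemma C.2** (Arbitrary front ends)**.** *Under Setting 1, the functions*
$$h_\theta(X)=\min\{k<L(X):e_k(\theta,X)>0\}$$
*satisfy (P1) and (P2). They satisfy the growth condition of Lemma C.1 with $M=2B$ and $V=O(D^2q^2)$.*

*Proof.* By (I1), an exact prediction on $E_k$ produces exactly $E_{k+1}$, whatever the front end is. By (I2) and (I3), the rollout collects $(E_k,y_k)$ for every $k<L(X)$ with $k\le h_\theta(X)$. A model fitting these pairs has zero error at all these steps, which is (P2).

If $h_\theta(X)=\infty$, these are all the collected pairs, and $F_\theta$ fits them. This is (P1). Finally, $n$ traces contain at most $nB$ pairs, so Lemma A.1 gives the growth bound. ∎

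Under stability, we replace exact agreement by thresholds that grow geometrically along the trace.

**Lemma C.3** (Stable front ends)**.** *Under Setting 1, there are functions $h_\theta$ satisfying (P1) on stable instances and (P2) on all instances. They satisfy the growth condition with $V=O(D)$ and $\log M=O(\log(DT\ell))$.*

*Proof.* Shrinking $\varrho$ preserves stability, so assume $\varrho\le\rho''$. This changes $\ell$ by $O(1)$. Put
$$\lambda=\max\{1,(\kappa+1)L_{\rm in}\},\qquad\alpha=\varrho(7\lambda)^{-B},\qquad\eta_k=\alpha(7\lambda)^k\quad(0\le k<B).$$
Thus $\eta_k\le\varrho/7$. Take the surrogate of Lemma A.2 at accuracy $\alpha$, and let $\widetilde e_k$ be its error on $(E_k,y_k)$. For stable $X$, set
$$h_\theta(X)=\min\{k<L(X):\widetilde e_k(\theta,X)>\eta_k\}.$$
For other $X$, set $h_\theta(X)=\infty$ for all $\theta$, so that (P2) is trivial. Since $\nu=O(\log(DT)+B\ell)$ and $B\le T$, Lemma A.2(ii) gives the growth bound.

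Fix a stable $X$, and write $a_k=\|F_\theta(\widehat E_k)-y_k\|_2$. We claim that, for each $k<L(X)$ with $k\le h_\theta(X)$, the prefix $\widehat E_k$ is admitted and
$$a_j\le3\eta_j\ \ (j<k),\qquad L_{\rm in}\|\widehat E_k-E_k\|_{2,\infty}\le\tfrac37\eta_k.\tag{4}$$
For $k=0$, the prefixes coincide. For $k\ge1$, the first part of (4) and Lemma B.1 give admission. They also bound the second quantity by $3\lambda\eta_{k-1}=\frac37\eta_k$. If moreover $k<h_\theta(X)$, then
$$a_k\le e_k(\theta,X)+\tfrac37\eta_k\le\eta_k+\alpha+\tfrac37\eta_k\le3\eta_k.$$
This closes the induction.

For (P1), let $h_\theta(X)=\infty$. By Lemma B.1, the monitored rollout ends after $L(X)$ predictions. Its label at step $k$ is $F^{\rm C}(\widehat E_k)$, which is within $\frac37\eta_k$ of $F^{\rm C}(E_k)=y_k$ by (4). Each tested error is thus at most $4\eta_k<\rho''$.

For (P2), take $k<L(X)$ with $k\le h_\theta(X)$. By hypothesis, $F_{\theta'}(\widehat E_k)=F^{\rm C}(\widehat E_k)$. Both models are $L_{\rm in}$-Lipschitz, so $e_k(\theta',X)\le\frac67\eta_k$. For $k\ge1$ we have $\alpha\le\eta_k/7$, and hence $\widetilde e_k(\theta',X)\le\eta_k$. For $k=0$, the true error is zero and $\widetilde e_0\le\alpha=\eta_0$. So $\theta'$ exceeds its threshold at none of these steps. ∎

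### C.3 Proof of Theorem 1

For the analysis, continue collecting and refitting even after a round passes. This does not change the first passing round. By (I3), $F^{\rm C}$ has zero loss on all collected data, so every ERM fits all earlier pairs exactly. Property (P2) therefore implies (1).

Use Lemma C.2 for part (a) and Lemma C.3 for part (b). Put $\delta'=\delta/5$ and
$$m=\lceil c\,BV\log(MBVN/\delta')\rceil.$$
At confidence $\delta'$, the quantity in Lemma C.1 is $\Gamma=O(V[\log(MBVN/\delta')+\log c])$. For a large constant $c$, we therefore have $m>130B\Gamma$, $m\ge4B$ and $m\ge8\log(1/\delta')$. With probability at least $1-3\delta'$, fewer than $m/2$ rounds in $(m,2m]$ contain an instance with $h_r<\infty$.

In part (b), each batch independently contains an unstable instance with probability at most $N\omega\le1/4$. By Hoeffding's inequality, fewer than $m/2$ of these rounds do so, except with probability $e^{-m/8}\le\delta'$.

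In either case, (P1) shows that some round up to $K=2m$ passes, with probability at least $1-4\delta'$. Substituting $M$ and $V$, and using $\log q=O(\log(DT))$, gives the stated values of $K$.

It remains to certify the returned model, which we do as in [A]. Let $v_r$ be the probability that $F_{\theta_r}$ fails a test on one fresh instance. Given the past, round $r$ passes with probability at most $e^{-Nv_r}$. The probability that some round $r\le K$ passes while $v_r>\log(K/\delta')/N$ is thus at most $\delta'$. By (I4), $v_r$ bounds the execution-failure probability. A union bound completes the proof. ∎

## D TEACHER FORCING

**Proof of Theorem 2(a).** Let
$$A_\theta=\{X:e_k(\theta,X)>0\text{ for some }k<L(X)\}.$$
By Lemma A.1, these sets have $\Pi(2N)\le(4NB)^{O(D^2q^2)}$. Zero training loss means that $A_\theta$ contains no training instance, so (T3) gives the stated bound on $P(A_\theta)$. Outside $A_\theta$, induction with (I1) gives $\widehat E_k=E_k$ for all $k\le L(X)$. ∎

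**Proof of Theorem 2(b).** Take the surrogate at accuracy $\alpha=\eta_*$, with errors $\widetilde e_k$, and let
$$A_\theta=\{X:\widetilde e_k(\theta,X)>2\eta_*\text{ for some }k<L(X)\}.$$
Since $\log(1/\eta_*)=O(B\ell)$, Lemma A.2 gives $\log\Pi(2N)=O(D\log(NDT\ell))$. If all training errors are at most $\eta_*$, then $A_\theta$ contains no training instance. So (T3) bounds $P(A_\theta)$ by the second term in the theorem.

Let $X\notin A_\theta$ be stable, so that $e_k(\theta,X)\le3\eta_*$ for all $k$. Put $\lambda=(\kappa+1)L_{\rm in}$ and $a_k=\|F_\theta(\widehat E_k)-y_k\|_2$. We have $a_0\le3\eta_*$. While the earlier errors are at most $\varrho$, Lemma B.1 gives
$$a_k\le3\eta_*+\lambda\max_{j<k}a_j .$$
By induction, $a_k\le3\eta_*S_{k+1}(\lambda)\le3\varrho/4$ for every $k<L(X)$. Lemma B.1 then gives the teacher's decoded path. Unstable instances add at most $\omega$ to the failure probability.

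If $t>0$ and $F^{\rm C}\in\mathcal F$, every ERM has zero loss by (I3). This proves the last sentence of the theorem. ∎

**Proof of Corollary 1.** By [A, Appendix F.1], all gaps in the $N$ traces are at least $t_N$ with probability at least $1-\delta/2$. On this event, the executor and hence every ERM have zero loss. Apply Theorem 2(b) at confidence $\delta/2$, with $t=\kappa=\omega=0$ and $\varrho=\rho/2$. The teacher reaches the goal within $5H$ selections with probability at least $1-H^{-3}$ [A, Lemma B.8]. A union bound finishes the proof. ∎

## E LOWER BOUNDS

### E.1 Proof of Theorem 3(a)

We use three properties of $\mathcal E_H$ [A, Definition B.1, Lemma B.3, Corollary F.9]:

- each reward is marginally uniform on $(-1,1)$;
- the rule's first $H$ actions are selections;
- each of these selections has gap below $t$ with probability at most $Ct/2$.

For $k<H$, the prefix $E_k$ has $n_k=(k+1)(C+1)$ columns. Let $\mathsf r$ be the reward in column $C+1$, the root's last record. Then $x=(1+\mathsf r)/2$ is uniform on $(0,1)$.

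*The class.* Put $\gamma=1/[32(NHm)^2]$. For $\beta\in(0,1]$ and $Y\subset(0,\beta)$ with $|Y|\le m$, define
$$\varphi_Y(x)=\min\big\{1,\ \gamma^{-1}\operatorname{dist}\big(x,\,Y\cup(\mathbb R\setminus(0,\beta))\big)\big\}.$$
This function is piecewise linear with at most $3m+4$ breakpoints. It is a combination of that many ReLUs, with coefficients of magnitude at most $2/\gamma$.

Add three scratch coordinates that the executor ignores and that are zero in all outputs. For $k<H$, define $F_{k,Y}$ by running the following computation alongside $F^{\rm C}$.

1. On each column, the initial FFN writes $\min\{\sigma((1+\mathsf r)/2),\sigma(\pi_{C+1})\}$, $0$ and $\sigma(\pi_{n_k})$ into the new coordinates. Here $\mathsf r$ is that column's reward field.
2. One additional head with zero scores writes the average of the first coordinate into the second. On a prefix with $n$ columns, this average is $x/n$.
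3. Let $u_2,u_3$ be the second and third coordinates. The output FFN adds $\min\{\sigma(u_3),\varphi_Y(n_ku_2)\}$ to the return flag.

Minima are computed by $\min\{a,b\}=a-\sigma(a-b)$. Each new FFN output is bounded by the magnitude of an input coordinate, so the linear growth constraint on FFNs in [A] is respected. On every admitted prefix,
$$F_{k,Y}(E)=F^{\rm C}(E)+\mathbf 1\{E\text{ has }n_k\text{ columns}\}\,\varphi_Y(x)\,e_{\rm flag}.\tag{5}$$

Let $\mathcal F$ consist of the networks on the union of these supports, with polynomial norm bounds large enough to contain them all. Then $F^{\rm C}\in\mathcal F$ and $D=\Theta(p+m)=\Theta(m)$.

*On-policy learning.* Put $w=\lceil\log(8Hm)\rceil$ and $\beta=\min\{1,w/N\}$. Given a dataset, let $Y_k$ be the set of values $x\in(0,\beta)$ among its prefixes with $n_k$ columns. Return $F_{k,Y_k}$ for the least $k<H$ with $|Y_k|\le m$, and return $F^{\rm C}$ if there is no such $k$. By (5), this rule always has zero loss. Start from $F_{0,\varnothing}$.

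With probability at least $1/2$, the first $Hm$ batches have all three properties below.

- Each batch has between $1$ and $6w$ values in $(0,\beta)$. This fails with probability at most $Hm(e^{-w}+(e/6)^{6w})\le1/4$.
- All values $x$ are at distance at least $\gamma$ from one another and from $0$ and $\beta$. This fails with probability at most $4(NHm)^2\gamma=1/8$.
- The first $H$ gaps of every instance are at least $t$. This fails with probability at most $NHm\cdot HCt/2=1/8$.

On this event, consider one of these rounds that uses $F_{k,Y_k}$. Every new instance with $x\in(0,\beta)$ has $\varphi_{Y_k}(x)=1$. Its rollout makes $k$ exact selections and then emits return flag $1$ instead of $0$. The round fails, and this rollout ends.

The round thus adds at most $6w$ values to $Y_k$ and none to $Y_{k'}$ for $k'>k$. Each $Y_k$ is therefore empty when the rule first uses index $k$, and more than $m/(6w)$ rounds are needed to leave that index. There are $H$ indices, so the protocol takes at least $Hm/(6w)$ rounds. Since $H\le m$ and $B=10H+1$, this is $\Omega(BD/\log D)$.

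*Teacher forcing.* Put $\beta=\min\{1,m/(2N)\}\ge1/N$, and let $Y$ be the set of training values in $(0,\beta)$. By Markov's inequality, $|Y|\le m$ with probability at least $1/2$. In that case $F_{0,Y}$ has zero loss by (5). Its first action is wrong whenever $\varphi_Y(x)=1$ and the root gap is at least $t$. This has probability at least
$$\beta-2\gamma(m+1)-Ct/2\ \ge\ \beta-\frac1{4N}\ \ge\ \frac{3\beta}4.\qquad∎$$

### E.2 Proof of Theorem 3(b)

Let only the first slot of each non-leaf node be valid, with reward zero. The search follows a path with infinite gaps, and the goal is its last node. The root thought is $0$. From thought $z$, the front end proposes the projection of $z/\xi$ onto the unit ball. All teacher thoughts are therefore zero.

For $s\in\{\pm1/\sqrt d\}^d$, define $F_s$ by modifying the executor's output $y$, whose first thought block is $y_z$:

- add $\xi y_\iota s$ to that thought block;
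- add $\sigma\big(d\langle s,y_z\rangle-(d-1)y_\iota\big)$ to the return flag, using the unmodified $y_z$.

This takes one more ReLU layer with $O(p)$ coefficients, and the layer has linear growth. Its support and norm bounds can be chosen independently of $s$ and $\xi$. Let $\mathcal F$ be the resulting class, which contains $F^{\rm C}$.

When $y_\iota=1$, the added flag equals $1$ if $y_z=s$. It equals $0$ if $y_z=0$. It also equals $0$ if $y_z$ is another sign vector $s'$, because $\langle s,s'\rangle\le1-2/d$.

The first prediction of $F_s$ has thought $\xi s$ and exact non-thought blocks. By (I2), it produces an admitted prefix $E^s$, whose only valid current candidate has thought $s$. On $E^s$, the model emits return flag $1$ instead of $0$. So the round fails, and the only collected prefixes are $E_0$ and $E^s$.

Every $F_{s'}$ with $s'\ne s$ has error exactly $\xi$ on both prefixes. A rule that always chooses an unused sign vector therefore keeps all training errors at most $\xi$ and fails $2^d$ rounds. It may then return $F^{\rm C}$.

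Finally, each $F_s$ has error exactly $\xi$ on every teacher prefix, yet leaves the teacher's path at its second prediction. ∎
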